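# Averaged Orthogonal Impulse Responses in Large Systems: A Sharp Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patilea and Raïssi (2020) summarize the orthogonal impulse responses of a VAR with time-varying covariance by averaging Cholesky factors. Their variance variability index compares this average with the usual summary. We determine how large the index can be when there are $d$ variables and the covariance stays between $\Sigma_0$ and $\kappa\Sigma_0$. As $\kappa\downarrow1$, a sharp transition occurs at the dimension $d_\kappa=\exp(\pi^2/\log\kappa)$. If $\log\kappa\,\log d\to\tau<\pi^2$, the largest index tends to $1/\cos^2(\tau/2\pi)$. If $d/(d_\kappa\log d)\to\infty$, it equals $\exp\{(8+o(1))d/d_\kappa\}$. In this second regime, under uniform moment, stability and variation bounds, the minimax sample size for estimating the index within a factor of two is $\exp\{(4+o(1))d/d_\kappa\}$. For every fixed $\kappa>1$, both quantities are exponential in $d$. The lower bounds need only Gaussian errors and one break at a known date.

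**Keywords:** Cholesky decomposition; Impulse response analysis; Minimax lower bound; Time-varying covariance.

## 1 Introduction

When the error covariance $\Sigma(v)$ of a vector autoregression (VAR) changes over time, so do its orthogonal impulse response functions (OIRF). Patilea and Raïssi (2020) compare two summaries over a period. The *approximated OIRF* uses the Cholesky factor $\widetilde H$ of the mean covariance. The *averaged OIRF*, which they recommend, uses the mean $\bar H$ of the Cholesky factors. They show that the index $\|\bar H^{-1}\widetilde H\|_2^2$ equals one exactly when the covariance is constant, and they read large values as evidence of strong heteroscedasticity. They also study its $\sqrt T$-estimation in fixed dimension.

Their illustrations of the index are bivariate, but VARs with more than a hundred variables are in use (Bańbura, Giannone and Reichlin (2010), Carriero, Clark and Marcellino (2019)). We therefore ask how far these results extend. Does a nearly constant covariance give an index close to one? Can the index be estimated from a sample of size polynomial in the dimension $d$?

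Both answers are negative, and for weak heteroscedasticity we find the exact constants. Suppose the covariance stays between $\Sigma_0$ and $\kappa\Sigma_0$, with $\kappa$ near one. The vector of responses of a linear combination of the variables then has almost constant length. However, it can turn through an angle of about $\log\kappa\,\log d/(2\pi)$, and no further. When this angle reaches $\pi/2$, two regimes can give opposite responses that cancel in the average. Beyond that dimension, the worst-case index and the sample size needed to estimate it grow exponentially.

The closest earlier results concern a single Cholesky factor. Drmač, Omladič and Veselić (1994) and Edelman and Mascarenhas (1995) give spectral norm perturbation bounds with a factor of order $\log d$. This factor comes from triangular truncation, whose norm is asymptotic to $\pi^{-1}\log d$ (Angelos, Cowen and Narayan (1992)). A comparison between Cholesky factors and unitary exponentials is used, for a different purpose, in the preprint arXiv:2612.41112. The perturbation bounds control the index when $\log\kappa\,\log d$ is small, but they neither locate the transition nor describe what follows it. As a by-product, we sharpen them to an asymptotically exact nonlinear formula.

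### 1.1 A two-regime example

Split the period into two halves. In the first, let the Cholesky factor be the identity with additional entries $H_{j+1,j}=3$ for odd $j$. In the second, put these entries at even $j$. Both factors are block diagonal with blocks of size at most two, and all covariance eigenvalues lie in $[1/11,11]$ for every $d$.

The average $\bar H$ has $3/2$ along its whole subdiagonal. Its inverse thus has a corner entry $(-3/2)^{d-1}$, and the index is at least $(9/4)^{d-1}/11$.

This example needs a large break. Our constructions give exponential growth with arbitrarily small breaks, and also with smooth paths.

Section 2 introduces the model and the quantities of interest. Section 3 states the results, and Section 4 evaluates one bound numerically. The constructions, assumptions and proofs are in the Appendix.

## 2 Impulse responses under bounded heteroscedasticity

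Consider the $d$-dimensional model
$$X_t=A_1X_{t-1}+\dots+A_pX_{t-p}+u_t,\qquad u_t=H(t/T)\epsilon_t,\qquad 1\le t\le T.$$
The $\epsilon_t$ are iid and centered, with covariance $I$. The matrix $H(v)=\operatorname{Ch}(\Sigma(v))$ is the lower triangular Cholesky factor of $\Sigma(v)$. All paths satisfy Assumption **A1** of Section 5.2. The moving average coefficients are denoted by $\Phi_h$. We write $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\preceq$ for the semidefinite order.

### 2.1 Approximated and averaged OIRF

Fix a period $\mathcal W=(r-q/2,r+q/2)\subset(0,1)$ and put $\mathsf Mf=q^{-1}\int_{\mathcal W}f(v)\,dv$. At horizon $h$, the time-varying, approximated and averaged OIRF are $\Phi_hH(v)$, $\Phi_h\widetilde H$ and $\Phi_h\bar H$, where
$$\widetilde H=\operatorname{Ch}(\mathsf M\Sigma),\qquad \bar H=\mathsf MH.$$
The responses of a combination $c'X_t$ to the $d$ shocks form the vector $H(v)'x$, with $x=\Phi_h'c$. A bound valid for all $x$ therefore covers all horizons.

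### 2.2 Variability indices

The index of Patilea and Raïssi (2020) is
$$i_{r,q}=\|\bar H^{-1}\widetilde H\|_2^2=\max_{x\ne0}\frac{|\widetilde H'x|^2}{|\bar H'x|^2}.$$
We use this definition throughout. Their text also describes the index through the largest eigenvalue of the triangular matrix $\bar H^{-1}\widetilde H$, which in general gives a smaller number.

We also use an angle $\phi_{r,q}\in[0,\pi]$ and a number $\nu_{r,q}\ge0$, defined by
$$\cos\phi_{r,q}=\min_{x\neq0}\frac{x'\bar H\widetilde H'x}{|\widetilde H'x|^2},\qquad 1+\nu_{r,q}^2=\lambda_{\max}\big(\mathsf M\Sigma\cdot\mathsf M(\Sigma^{-1})\big).$$
Since $\mathsf M|H'x|^2=|\widetilde H'x|^2$, the quantity $\phi_{r,q}$ is the largest angle in $L^2(\mathcal W)$ between a time-varying response and its approximated version. The Cauchy–Schwarz inequality gives
$$i_{r,q}^{-1/2}\ge\cos\phi_{r,q}.\tag{1}$$
The number $\nu_{r,q}$ compares the arithmetic and harmonic means of the covariance. It does not depend on the ordering of the variables.

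For $\kappa>1$, let $\mathcal C_d(\kappa)$ be the set of paths such that $\Sigma_0\preceq\Sigma(v)\preceq\kappa\Sigma_0$ on $\mathcal W$ for some positive definite $\Sigma_0$. Put
$$K_d(\kappa)=\sup_{\mathcal C_d(\kappa)}i_{r,q},\qquad \ell=\log\kappa,\qquad d_\kappa=e^{\pi^2/\ell}.$$
Appending a variable with constant variance shows that $K_d(\kappa)$ is nondecreasing in $d$. It is also nondecreasing in $\kappa$.

**Lemma 2.1.** *On $\mathcal C_d(\kappa)$ we have $\nu_{r,q}\le\sinh(\ell/2)$ and $i_{r,q}\le\kappa^d$.*

For $d=1$, the Kantorovich inequality gives $K_1(\kappa)=\cosh^2(\ell/4)$. Its matrix version gives the same bound in every dimension if $I\preceq\Sigma(v)\preceq\kappa I$ and symmetric square roots replace Cholesky factors. The growth found below is thus due to the triangular structure.

## 3 Sharp bounds when the dimension grows

### 3.1 The angle and the critical dimension

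**Proposition 3.1.**

*(a) Every path satisfies $\phi_{r,q}\le\nu_{r,q}\,(2+\pi^{-1}\log d)$.*

*(b) Let $\beta=\ell\log d/(2\pi)$. Uniformly in $d\ge1$ and $1<\kappa\le2$,*
$$\inf_{\mathcal C_d(\kappa)}\cos\phi_{r,q}=\cos\big(\min\{\beta,\pi\}\big)+O(\ell),\qquad K_d(\kappa)^{-1/2}=\cos\big(\min\{\beta,\pi/2\}\big)+O(\ell).$$
*Paths with two regimes of equal length attain both expressions up to $O(\ell)$.*

*(c) Uniformly in $d\ge1$ and $0<\delta\le1/3$, with the supremum taken over symmetric matrices,*
$$\sup_{\|S-I\|_2\le\delta}\|\operatorname{Ch}(S)-I\|_2^2=2-2\cos\big(\min\{\pi^{-1}\delta\log d,\ \pi\}\big)+O(\delta).$$

Let $\kappa\downarrow1$ and $\ell\log d\to\tau$. By (b), $K_d(\kappa)$ tends to $1/\cos^2(\tau/2\pi)$ if $\tau<\pi^2$, and to infinity otherwise. Part (b) also shows that the constant $\pi^{-1}$ in (a) cannot be lowered.

From $\tau=\pi^2$ on, the averaged impact response of a combination can be negligible compared with its response at each date. From $\tau=2\pi^2$ on, the approximated response can be asymptotically the *negative* of the true response at every date of the period.

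### 3.2 Growth beyond the critical dimension

**Proposition 3.2.**

*(a) For all $d\ge1$ and $\kappa>1$,*
$$K_d(\kappa)\ge\frac{\coth^{2d}\big(\pi^2/(2\ell)\big)-1}{(\sqrt\kappa-1)^2}.\tag{2}$$

*(b) For every $\varepsilon\in(0,1)$ there are $\ell_0,C>0$ such that, whenever $\ell\le\ell_0$ and $d\ge d_\kappa$,*
$$(8-\varepsilon)\frac d{d_\kappa}-C\ \le\ \log\{\ell^2K_d(\kappa)\}\ \le\ (8+\varepsilon)\frac d{d_\kappa}+C.$$
*The lower bounds in (a) and (b) are achieved with two regimes of equal length.*

*(c) For all $d\ge1$ and $\kappa>1$, some path is real analytic on $\mathcal W$, has eigenvalues in $[\kappa^{-1/2},\kappa^{1/2}]$, and satisfies*
$$\Big\|\frac{d\Sigma}{dv}\Big\|_2\le\frac{\ell\sqrt\kappa}q,\qquad i_{r,q}\ge\frac{\coth^{2d}(\pi^2/\ell)-1}{(\sqrt\kappa-1)^2}.$$

At $d=d_\kappa$, the largest index is thus of order $\log^2d$. The bound (2) comes from two commuting Cholesky factors and gives only the constant $4$ in (b). To reach the optimal constant $8$ we use a second construction.

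### 3.3 Estimation of the index

Let $\mathcal P_d(\kappa)$ be the class of VAR models whose path lies in $\mathcal C_d(\kappa)$ and which satisfy the uniform bounds of Assumption **A2**. The coefficients, the path and the law of $\epsilon_t$ are unknown. Let $N_d(\kappa)$ be the smallest integer such that, for each $T\ge N_d(\kappa)$, some estimator $\widehat i$ satisfies
$$\inf_{\mathcal P_d(\kappa)}\mathbb P\big(\tfrac12\,i_{r,q}\le\widehat i\le2\,i_{r,q}\big)\ge\tfrac34 .$$

**Proposition 3.3.** *Let $d\ge2$, and fix the period and the constants in **A2**.*

*(a) If $d\le d_\kappa$, then $N_d(\kappa)\le Cd^4\log^3d$, with $C$ independent of $d$ and $\kappa$.*

*(b) If $\kappa\downarrow1$ and $d/(d_\kappa\log d)\to\infty$, then*
$$\log N_d(\kappa)=(4+o(1))\,d/d_\kappa .$$

*(c) For each fixed $\kappa>1$ there are $c,C>0$ such that $e^{cd}\le N_d(\kappa)\le e^{Cd}$ for all large $d$.*

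*The lower bounds remain true if the coefficients are known to be zero, the errors are Gaussian, and the covariance is constant except for one break at the known date $r$.*

So for fixed $\kappa>1$, no estimator of the index is uniformly consistent in relative error unless $d=O(\log T)$. The difficulty lies in the ratio. The proof estimates $\bar H$ and $\widetilde H$, and hence $i_{r,q}^{-1/2}$, with absolute error $O_{\mathbb P}(d^2\sqrt{\log T/T})$.

The constants $8$ and $4$ are exact in the limit $\kappa\downarrow1$. We do not determine the exact exponents for fixed $\kappa$.

## 4 Numerical illustrations

The last three columns of the table give the lower bound (2), rounded down. In the three rows, the standard deviation of any combination of the errors changes by at most a factor of 3, 4 and 5.

| $\kappa$ | $d_\kappa$ | $K_1(\kappa)$ | $d=50$ | $d=100$ | $d=200$ |
|---|---|---|---|---|---|
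| 9 | 89 | 1.33 | 2 | 21 | 1900 |
| 16 | 35 | 1.56 | 32 | 9700 | $8\times10^{8}$ |
| 25 | 21 | 1.80 | 700 | $7\times10^{6}$ | $9\times10^{14}$ |

These are worst cases and do not describe a typical data set. For $\kappa=2$, the critical dimension already exceeds one million. For breaks of the sizes tabulated, however, the effect is possible at the dimensions of existing large VARs. Reporting $\nu_{r,q}$ next to $i_{r,q}$ separates it from strong heteroscedasticity, because the bound on $\nu_{r,q}$ in Lemma 2.1 is free of $d$.

## 5 Appendix

We write $\eta=\ell/4$, $\mathrm i=\sqrt{-1}$ and $L(z)=\log\frac{1+z}{1-z}$. The symbol $\oint$ denotes the mean over the unit circle. The Hardy space of the disc is $\mathbb H^2$, and $P_+$ is the orthogonal projection onto it.

### 5.1 Construction of the extremal paths

Call a $2\times2$ analytic matrix function $F$ on the unit disc *admissible* if:

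- its Taylor coefficients are real and $F(0)=I$;
- its diagonal entries are even functions and its other entries are odd;
- $\det F=1$ and $\|F\|_2\le e^\eta$.

Then $F^{-1}$ is admissible too. The singular value decomposition gives
$$\|F-(F^{-1})^*\|_2\le2\sinh\eta.\tag{3}$$

In $\mathbb H^2\oplus\mathbb H^2$, put $e_j=(z^j,0)'$ for even $j$ and $e_j=(0,z^j)'$ for odd $j$. Multiplication by $F$ preserves the closed span of these orthonormal vectors. Its matrix is real and lower triangular, with unit diagonal. Let $\mathcal T_d(F)$ be the block indexed by $0,\dots,d-1$.

By triangularity, $\mathcal T_d(F)^{-1}=\mathcal T_d(F^{-1})$. Hence $\mathcal T_d(F)$ is a Cholesky factor with singular values in $[e^{-\eta},e^\eta]$. The paths $H(v)=\mathcal T_d(F_v)$ used below therefore belong to $\mathcal C_d(\kappa)$. We extend them by constants outside $\mathcal W$.

**Lemma 5.1.** *Suppose the $F_v$ are admissible and $\mathsf MF$ is diagonal, with first entry $g$. For every $\rho\in[0,1)$ there is a unit vector $x\in\mathbb R^d$ such that*
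$$|\bar H'x-g(\rho)x|\le2\sinh\eta\ \frac{\rho^d}{\sqrt{1-\rho^{2d}}}.\tag{4}$$
*In particular, if $g(\rho)=0$, then*
$$i_{r,q}\ge(\rho^{-2d}-1)/(\sqrt\kappa-1)^2.\tag{5}$$

*Proof.* Write $g(z)=G(z^2)$, $s=\rho^2$ and $n=\lceil d/2\rceil$. The matrix $\bar H$ does not couple even and odd coordinates. On the even ones, $\bar H'$ acts as $f\mapsto P_+(\overline Gf)$ on polynomials of degree less than $n$.

The kernel $k(z)=1/(1-sz)$ satisfies $P_+(\overline Gk)=G(s)k$. For its truncation $k_n=k-s^nz^nk$ we get
$$\|P_+(\overline Gk_n)-G(s)k_n\|\le s^n\|(G-G(s))k\|,\qquad \|k_n\|^2=(1-s^{2n})\|k\|^2.$$

Define $G^\sharp$ from $\mathsf M(F^{-1})$ as $G$ was defined from $\mathsf MF$. By (3), $|G-\overline{G^\sharp}|\le2\sinh\eta$. The weight $|k|^2/\|k\|^2$ is the Poisson kernel at $s$. For this weight, $G-G(s)$ is orthogonal to $G(s)-\overline{G^\sharp}$, since the integrand in their inner product is analytic and vanishes at $s$. Therefore $\|(G-G(s))k\|\le2\sinh\eta\,\|k\|$.

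Taking $x=k_n/\|k_n\|$ and using $s^n\le\rho^d$ proves (4). For (5), use $|\widetilde H'x|\ge e^{-\eta}$ and $2e^\eta\sinh\eta=\sqrt\kappa-1$. ∎

Now let
$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad Y=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad F_\pm=e^{\pm bJ}e^{\pm aY},$$
where $a$ and $b$ are odd analytic functions with real coefficients. The outer factors $e^{\pm(\operatorname{Re}b)J}$ and $e^{\pm\mathrm i(\operatorname{Im}a)Y}$ are unitary. Removing them and using $\operatorname{tr}(JY)=0$ gives
$$\|F_\pm\|_F^2=2\cosh(2\operatorname{Im}b)\cosh(2\operatorname{Re}a).$$
Since $\det F_\pm=1$, we have $\|F_\pm\|_2\le e^\eta$ wherever
$$\cosh(2\operatorname{Im}b)\cosh(2\operatorname{Re}a)\le\cosh2\eta.\tag{6}$$
Use $F_+$ on the first half of $\mathcal W$ and $F_-$ on the second. Then $\mathsf MF$ is diagonal, and
$$g=\cos b\,\cosh a-\sin b\,\sinh a.\tag{7}$$

**Path I.** Take $a=0$ and $b=\ell L/(2\pi)$. Then $|\operatorname{Im}b|\le\eta$ in the disc, with equality almost everywhere on the circle. So (6) holds, and $g=\cos(\ell L/(2\pi))$.

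We will need the estimate
$$\|\mathsf M\Sigma-I\|_2=O(\ell^2),\quad\text{uniformly in }d\text{ and }\kappa\le2.\tag{8}$$
To prove it, identify a unit vector $x\in\mathbb R^d$ with $\sum_jx_je_j$. Then $\mathcal T_d(F_\pm)'x=P_+(F_\pm^*x)$. As $F_\pm^{-1}x$ is analytic, (3) gives $\|(I-P_+)F_\pm^*x\|\le2\sinh\eta$. On the circle, $\frac12(F_+F_+^*+F_-F_-^*)=(\cosh2\eta)I$. Hence
$$\cosh2\eta-4\sinh^2\eta\le x'(\mathsf M\Sigma)x\le\cosh2\eta,$$
which is (8).

**Path II.** For $\rho\in(0,1)$ and $|\zeta|=1$, let
$$k_\rho(\zeta)=\frac{2\rho\zeta}{\zeta^2-\rho^2}=2\sum_{n\ge1,\ n\text{ odd}}\rho^n\zeta^{-n},\qquad \omega=\overline{k_\rho}/|k_\rho|.$$
The function $\omega$ is smooth and odd, and its Fourier coefficients $\omega_n$ are real. Put $\mu=(\frac12\log\cosh2\eta)^{1/2}=\eta+O(\eta^3)$ and
$$a(z)=\mu\sum_{n\ge1}(\omega_n+\omega_{-n})z^n,\qquad b(z)=\mu\sum_{n\ge1}(\omega_n-\omega_{-n})z^n.$$
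On the circle, $\operatorname{Re}a+\mathrm i\operatorname{Im}b=\mu\omega$. Since $\cosh y\le e^{y^2/2}$, (6) holds there. By the maximum principle, $F_\pm$ are admissible. Moreover, $|a(\rho)|\le\mu$ and
$$a(\rho)+b(\rho)=\mu\oint\omega k_\rho=\mu\,\mathcal I(\rho),\qquad \mathcal I(\rho):=\oint|k_\rho|=\frac{4\rho}\pi\mathbf K(\rho^2).$$
Here $\mathbf K$ is the complete elliptic integral of the first kind. Its classical expansion $\mathbf K(s)=\log(4/\sqrt{1-s^2})+o(1)$, as $s\uparrow1$, gives
$$\mathcal I(\rho)=\frac2\pi\log\frac4{1-\rho}+o(1)\qquad(\rho\uparrow1).$$

By (7), $g(\rho)=0$ if $b(\rho)+\arctan\tanh a(\rho)=\pi/2$. The left side, with $a$ and $b$ depending on $\rho$, is continuous in $\rho$ and tends to $0$ as $\rho\downarrow0$. It equals $\mu\mathcal I(\rho)+O(\mu^3)$ uniformly in $\rho$, so it tends to infinity as $\rho\uparrow1$. Choose $\rho$ at which it equals $\pi/2$.

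As $\ell\downarrow0$, this choice gives $\mathcal I(\rho)=2\pi/\ell+O(\ell)$. Hence $\rho\to1$, and
$$g(\rho)=0,\qquad 1-\rho=(4+o(1))/d_\kappa.\tag{9}$$
The functions $F_\pm$ and the number $\rho$ do not depend on $d$.

### 5.2 Assumptions

**Assumption A1.** The function $H$ on $(0,1]$ is Lipschitz on each interval of a finite partition. The eigenvalues of $\Sigma(v)$ are bounded away from zero and infinity.

This is the covariance assumption of Patilea and Raïssi (2020). The next assumption is used only in Proposition 3.3.

**Assumption A2.** The order $p$ and a constant $B\ge4$ are fixed, and $X_t=0$ for $t\le0$.

(i) $E|\epsilon_t|^4\le Bd^2$.

(ii) With $A=(A_1,\dots,A_p)$, we have $\|A\|_2\le B$ and $\sum_h\|\Phi_h\|_2^2\le B$.

(iii) On $(0,1]$, $B^{-1}I\preceq\Sigma(v)\preceq BI$, and the total variation of $\Sigma$ in spectral norm is at most $B$.

### 5.3 Proofs

Multiplying $H(v)$ on the left by a fixed Cholesky factor preserves $i_{r,q}$, $\phi_{r,q}$, $\nu_{r,q}$ and $\mathcal C_d(\kappa)$. In the deterministic upper bounds we may therefore *normalize* so that $\widetilde H=I$. A normalized path in $\mathcal C_d(\kappa)$ satisfies $\kappa^{-1}I\preceq\Sigma(v)\preceq\kappa I$ on $\mathcal W$. The diagonal entries of $H(v)$, being its eigenvalues, then lie in $[\kappa^{-1/2},\kappa^{1/2}]$.

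**Proof of Lemma 2.1.** The first bound is the matrix Kantorovich inequality (see Marshall and Olkin (1990)), whose proof we recall. Take $\Sigma_0=I$ and put $S=\mathsf M\Sigma$. Averaging $\Sigma+\kappa\Sigma^{-1}\preceq(1+\kappa)I$ gives
$$\kappa S^{1/2}\mathsf M(\Sigma^{-1})S^{1/2}\preceq(1+\kappa)S-S^2\preceq\tfrac14(1+\kappa)^2I.$$
Thus $1+\nu_{r,q}^2\le\cosh^2(\ell/2)$.

For the second bound, normalize. Jensen's inequality gives $\|\bar H\|_2\le1$. So the smallest singular value of $\bar H$ is at least $\det\bar H\ge\kappa^{-d/2}$. ∎

The upper bounds rest on the next lemma. It uses conjugation by $D_z=\operatorname{diag}(1,z,\dots,z^{d-1})$, a standard device for triangular truncation (see Bhatia (2000)). Controlling a matrix and its inverse through $\Sigma+\Sigma^{-1}$ is familiar from the theory of operator annuli (McCullough and Pascoe (2022), Proposition 3.2).

We work in the Hilbert space of functions $f:\mathcal W\to\mathbb C^d$ with $\|f\|^2=\mathsf M|f|^2$, and write $\angle$ for the angle between real elements. The conjugate Poisson kernel satisfies, for $|s|<1$,
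$$Q_s(t)=2\sum_{n\ge1}s^n\sin nt=\frac{2s\sin t}{1-2s\cos t+s^2},\qquad\oint|Q_s|=\frac2\pi L(|s|).$$

**Lemma 5.2.** *Suppose $\mathsf M(\Sigma+\Sigma^{-1}-2I)\preceq\nu^2I$, and let $\Delta(v)$ be the diagonal part of $H(v)$. For a unit vector $x\in\mathbb R^d$, put $\xi(z)=D_z^{-1}H(\cdot)'D_zx$.*

*(i) $\angle(\xi(1),x)\le\nu(2+\pi^{-1}\log d)$.*

*(ii) Let $0<\sigma\le\rho<1$, and suppose that $c:=\frac\nu2\oint\sqrt{1+Q_\sigma^2}<1$. Then $\|\xi(\rho)\|\ge1-\nu/2$ and*
$$\angle(\xi(\rho),x)\le\angle\big((\Delta+\Delta^{-1})x,\,x\big)+\frac\nu\pi\{L(\rho)-L(\sigma)\}+\arcsin c.$$

*Proof.* By triangularity, $R(z)=D_z^{-1}H'D_z$ and its inverse are polynomials in $z$ of degree at most $d-1$, and $R(0)=\Delta$. Define
$$\psi(z)=(R(z)^{-1})^*x,\qquad m=\tfrac12(\xi+\psi),\qquad w=\tfrac12(\xi-\psi).$$
These vectors are real for real $z$. Since $\langle\xi,\psi\rangle=1$,
$$\|m\|^2=1+\|w\|^2.\tag{10}$$
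For $|z|=1$ the vector $y=D_zx$ has unit length, and
$$4\|w(z)\|^2=y^*\mathsf M(\Sigma+\Sigma^{-1}-2I)y\le\nu^2.$$
As $w$ is harmonic, $\|w\|\le\nu/2$ on the closed disc. With (10), this gives $\|\xi\|\ge1-\nu/2$.

The function $\xi$ is analytic and $\psi$ is anti-analytic. Comparing Fourier coefficients gives
$$m(s)-m(0)=-\mathrm i\oint wQ_s\qquad(-1<s<1).$$
The same identity holds after composition with $\chi(z)=(z+\rho)/(1+\rho z)$. Here $\chi(0)=\rho$, and $s=\chi(-\sigma)$ satisfies $L(s)=L(\rho)-L(\sigma)$. Adding $w(\rho)=\oint w\circ\chi$ for the second formula, we obtain
$$m(\rho)-m(s)=\mathrm i\oint(w\circ\chi)Q_{-\sigma},\qquad \xi(\rho)-m(s)=\oint(w\circ\chi)(1+\mathrm iQ_{-\sigma}).\tag{11}$$

The first formula gives $\|m(\rho)-m(s)\|\le\frac\nu\pi\{L(\rho)-L(s)\}$ for all $0\le s<\rho<1$. So the curve $m$ has length at most $\nu L(s)/\pi$ on $[0,s]$. By (10) it stays outside the open unit ball, where radial projection onto the sphere does not increase lengths. Therefore
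$$\angle(m(s),m(0))\le\nu L(s)/\pi.\tag{12}$$
The second formula in (11) gives $\|\xi(\rho)-m(s)\|\le c$, and thus $\angle(\xi(\rho),m(s))\le\arcsin c$. As $m(0)=\frac12(\Delta+\Delta^{-1})x$, part (ii) follows.

For (i), note that $\langle m(0),x\rangle\ge1$. By (10),
$$\angle(m(0),x)\le\arctan\|w(0)\|\le\nu/2,\qquad \angle(\xi(1),m(1))\le\arctan\|w(1)\|\le\nu/2.$$
If $d=1$, then $m$ is constant and we are done. Otherwise, put $s_0=(d-1)/(d+1)$, so that $L(s_0)=\log d$. We have
$$s\,\partial_sm(s)=-\mathrm i\,\partial_tw(se^{\mathrm it})\big|_{t=0}.$$
Bernstein's inequality bounds the derivative of a trigonometric polynomial of degree $n$ by $n$ times its supremum. Applied to scalar products with $w$, it gives $\|\partial_sm(s)\|\le(d-1)\nu/(2s)$. The length of $m$ on $[s_0,1]$ is thus at most $\frac\nu2(d-1)\log\frac{d+1}{d-1}\le\nu$. Adding this to (12) at $s_0$ and to the two end angles proves (i). ∎

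**Proof of Proposition 3.1.** For (a), normalize. Then $\mathsf M(\Sigma+\Sigma^{-1}-2I)\preceq\nu_{r,q}^2I$, and Lemma 5.2(i) applies.

Next consider Path I with $\kappa\le2$. Given $\alpha\in[0,\beta]$, choose $\rho$ with $\ell L(\rho)/(2\pi)=\alpha$. Then $\rho\le(d-1)/(d+1)$, so $\rho^d\le e^{-2}$. By (4), some unit vector satisfies
$$\bar H'x=(\cos\alpha)\,x+O(\ell).\tag{13}$$

We now prove (c). Apply Lemma 5.2(i) to the constant path $S$, with $\nu=\delta/\sqrt{1-\delta}$. Since $|\operatorname{Ch}(S)'x|=1+O(\delta)$ for unit $x$, the law of cosines gives the upper bound. For the lower bound, use Path I with $e^{2\eta}=1+\delta$. Both covariances are within $\delta$ of $I$, and $\beta=\pi^{-1}\delta\log d\,(1+O(\delta))$. By (13) with $\alpha=\min\{\beta,\pi\}$,
$$\mathsf M|H'x-x|^2=2-2\cos\alpha+O(\delta).$$
One of the two regimes attains at least this value.

For (b), part (a) and Lemma 2.1 give $\phi_{r,q}\le\beta+O(\ell)$ when $\beta\le\pi$. Together with (1), this bounds both left sides from below. The bounds are trivial for larger $\beta$.

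Conversely, (13) with $\alpha=\min\{\beta,\pi/2\}$ gives $i_{r,q}^{-1/2}\le\cos\alpha+O(\ell)$. For the angle, we may append variables with constant variance, so it suffices to treat $\ell\log d\le2\pi^2+1$. Then (8) and Lemma 5.2(i), applied to the constant path $\mathsf M\Sigma$, give
$$\|\widetilde H-I\|_2=O\big(\ell^2(1+\log d)\big)=O(\ell).$$
Now (13) with $\alpha=\min\{\beta,\pi\}$ gives $\cos\phi_{r,q}\le\cos\alpha+O(\ell)$. ∎

**Proof of Proposition 3.2.** For Path I, $g$ vanishes at $\rho=\tanh(\pi^2/(2\ell))$. So (5) gives (a).

For (c), keep $b=\ell L/(2\pi)$ and take $F_v=e^{s(v)bJ}$ with $s(v)=2(v-r)/q$. These functions are admissible. Their mean is $(\sin b/b)I$, which vanishes at $\rho=\tanh(\pi^2/\ell)$, so (5) applies again.

Here $H(v)=e^{s(v)Z}$, where $Z=\mathcal T_d(bJ)$ is defined from the Taylor coefficients of $bJ$. The matrix $Z+Z'$ is a compression of multiplication by $2\mathrm i(\operatorname{Im}b)J$, so its norm is at most $2\eta$. Thus $d\Sigma/dv=(2/q)H(Z+Z')H'$ has norm at most $\ell\sqrt\kappa/q$.

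The lower bound in (b) follows from (5) and (9). Indeed, $\log\rho^{-2d}=(8+o(1))d/d_\kappa$, and $\rho^{-2d}\ge2$ when $d\ge d_\kappa$ and $\ell$ is small.

For the upper bound, note that $0\le\sqrt{1+Q_\sigma^2}-|Q_\sigma|\le1$ and that $Q_\sigma(t)\to\cot(t/2)$ as $\sigma\uparrow1$. By dominated convergence,
$$\oint\Big(\sqrt{1+Q_\sigma^2}-|Q_\sigma|\Big)\longrightarrow\frac1\pi\int_0^\pi\tan(t/4)\,dt=\frac2\pi\log2.$$
Given $\gamma>0$, we can therefore fix $\sigma$ such that
$$\oint\sqrt{1+Q_\sigma^2}\le\frac2\pi\{L(\sigma)+\log2+\gamma\}.$$
Define $\rho$ by $L(\rho)=\pi^2/\ell-\log2-3\gamma$.

Take a normalized path in $\mathcal C_d(\kappa)$ and put $\nu=\sinh(\ell/2)$. For small $\ell$, Lemma 5.2(ii) applies. Its first angle is $O(\ell^2)$, because $\|\frac12(\Delta+\Delta^{-1})-I\|_2\le\cosh(\ell/2)-1$. Also $\arcsin c=c+O(\ell^3)$. With constants depending only on $\gamma$, we get
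$$\angle(\xi(\rho),x)\le\frac\nu\pi\Big(\frac{\pi^2}\ell-2\gamma\Big)+O(\ell^2)=\frac\pi2-\frac{\gamma\ell}\pi+O(\ell^2).$$
Hence, for $\ell$ small enough, every real unit vector satisfies
$$x'D_\rho^{-1}\bar H'D_\rho x=\langle\xi(\rho),x\rangle\ge\gamma\ell/4.$$
The inverse of $D_\rho^{-1}\bar H'D_\rho$ thus has norm at most $4/(\gamma\ell)$. Since $D_\rho$ has condition number $\rho^{-(d-1)}$,
$$i_{r,q}=\|\bar H^{-1}\|_2^2\le16(\gamma\ell)^{-2}\rho^{-2d}.$$
Finally, $-\log\rho=(4e^{3\gamma}+o(1))/d_\kappa$. Taking $\gamma$ small completes the proof. ∎

**Proof of Proposition 3.3.** Unless stated otherwise, constants depend only on $p$, $B$ and the period.

*Step 1: a lower bound.* We use Le Cam's two-point method (see Tsybakov (2009), Chapter 2). As $N_d(\kappa)$ is nondecreasing in $\kappa$, we may assume $\kappa\le2$.

Put $n=\lfloor d/2\rfloor$ and $\eta_1=\eta-\eta^3$. Let $G(v)$ be Path I or II in dimension $n$, built with $\eta_1$ in place of $\eta$. Write $\Gamma=\|\bar G^{-1}\|_2$, and choose unit vectors $y,z$ with $|\bar G^{-1}y|=|z'\bar G^{-1}|=\Gamma$. Suppose that $\delta:=3/\Gamma\le\eta^3/2$. Define
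$$H_0(v)=\begin{pmatrix}G(v)&0\\0&G(v)\end{pmatrix},\qquad H_1(v)=\begin{pmatrix}G(v)&0\\\delta yz'&G(v)\end{pmatrix},$$
and append a diagonal entry $1$ if $d$ is odd. Both paths have singular values in $[e^{-\eta},e^\eta]$. With $A=0$ and Gaussian errors, they define models in $\mathcal P_d(\kappa)$.

The first index is at most $e^{2\eta}\Gamma^2$. The inverse of $\bar H_1$ has a block of norm $\delta\Gamma^2=3\Gamma$, so the second index is at least $9e^{-2\eta}\Gamma^2$. The ratio of the two indices is at least $9/\kappa>4$. An estimator with the required accuracy thus forces the total variation distance between the two sample laws to be at least $1/2$.

On the other hand, $H_0^{-1}H_1=I+Z$, where $Z$ is strictly lower triangular and $\|Z\|_F\le e^\eta\delta$. The Kullback–Leibler divergence per observation is $\frac12\|Z\|_F^2\le\delta^2$. By Pinsker's inequality, the total variation distance is at most $\sqrt{T\delta^2/2}$. We conclude that
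$$N_d(\kappa)\ge\Gamma^2/18\qquad\text{whenever }\Gamma\ge6\eta^{-3}.\tag{14}$$

*Step 2: the residuals.* We follow a recursion of Lai and Wei (1982). Put $x_t=(X_{t-1}',\dots,X_{t-p}')'$ and
$$V_t=I+\sum_{s\le t}x_sx_s',\qquad U_t=\sum_{s\le t}u_sx_s',\qquad q_t=\operatorname{tr}(U_tV_t^{-1}U_t').$$
The ridge estimator $\widehat A=(\sum_tX_tx_t')V_T^{-1}$ satisfies $\widehat A-A=(U_T-A)V_T^{-1}$. Its residuals therefore obey
$$\sum_t|\widehat u_t-u_t|^2\le2q_T+2\|A\|_F^2.$$
The matrix $V_t$ is known at time $t-1$ and is nondecreasing in $t$. Hence
$$Eq_t-Eq_{t-1}\le Bd\,E(x_t'V_t^{-1}x_t)\le Bd\,E\log\frac{\det V_t}{\det V_{t-1}}.$$
Since $E|X_t|^2\le B^2d$, concavity gives $E\log\det V_T\le pd\log(1+B^2T)$. Summing over $t$ yields
$$E\sum_t|\widehat u_t-u_t|^2\le Cd^2\log T.\tag{15}$$

*Step 3: estimating $\bar H$ and $\widetilde H$.* Let $\Pi$ be the Frobenius projection onto the convex set $\{S:(2B)^{-1}I\preceq S\preceq2BI\}$, and put $f=\operatorname{Ch}\circ\,\Pi$.

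The differential of $\operatorname{Ch}$ at $HH'$ is $E\mapsto H\Lambda(H^{-1}E(H')^{-1})$, where $\Lambda$ keeps the lower triangle and halves the diagonal. The map $\Lambda$ is a Frobenius contraction. So the first two derivatives of $\operatorname{Ch}$ are bounded on this set in Frobenius norm, uniformly in $d$.

It follows that $f$ is globally Lipschitz. Also, for $B^{-1}I\preceq S_0\preceq BI$ and every symmetric $S$,
$$\|f(S)-f(S_0)-Df(S_0)[S-S_0]\|_F\le C\|S-S_0\|_F^2.\tag{16}$$
This is Taylor's formula when $\|S-S_0\|_F\le1/(2B)$, and follows from the Lipschitz bound otherwise.

Split the dates with $t/T\in\mathcal W$ into consecutive blocks of lengths between $\lfloor\sqrt T\rfloor$ and $2\sqrt T$. Let $\pi_k$ be the fraction of these dates in block $k$, and let $\widehat S_k$ be the mean of $\widehat u_t\widehat u_t'$ over that block. Define
$$\widehat H_{\rm avg}=\sum_k\pi_kf(\widehat S_k),\qquad \widehat H_{\rm app}=f\Big(\sum_k\pi_k\widehat S_k\Big).$$
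Expand $f$ at the block means of $\Sigma(t/T)$. The expected Frobenius error of $\widehat H_{\rm avg}$ has four parts.

- Replacing $\widehat u_t$ by $u_t$ costs at most $C(d^{3/2}\sqrt{\log T/T}+d^2\log T/T)$, by (15) and Cauchy–Schwarz.
- The linear terms are independent and centered, and contribute at most $Cd/\sqrt T$.
- The remainders in (16) contribute at most $Cd^2/\sqrt T$.
- The deterministic discretization error is at most $C\sqrt{d/T}$, by the total variation bound.

For $\widehat H_{\rm app}$ the Lipschitz property suffices. By Markov's inequality, with probability at least $3/4$,
$$\|\widehat H_{\rm avg}-\bar H\|_2+\|\widehat H_{\rm app}-\widetilde H\|_2\le\delta_T:=Cd^2\sqrt{\log T/T}.\tag{17}$$

*Step 4: stability of the index.* Let $\bar H_{11}$ and $\bar H_{22}$ be the diagonal blocks of $\bar H$, of sizes $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$. The first averages the Cholesky factors of a principal block of $\Sigma(v)$. The second averages those of its Schur complement.

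Taking a principal block or a Schur complement is monotone and homogeneous. Both smaller paths therefore lie in the class with the same $\kappa$, and their eigenvalues are at least $B^{-1}$. With $K_*=K_{\lceil d/2\rceil}(\kappa)$, this gives
$$\|\bar H_{jj}^{-1}\|_2\le\sqrt{BK_*},\qquad j=1,2.$$

Assume (17) and that $\delta_T\sqrt{BK_*}\le1/2$. Write the lower triangular matrix $\widehat H_{\rm avg}-\bar H$ as $E_1+E_2$, where $E_1$ contains its first block column and $E_2$ its last diagonal block. Then
$$\widehat H_{\rm avg}=(I+Z_1)\bar H(I+Z_2),\qquad Z_1=E_1\bar H^{-1},\quad Z_2=(\bar H+E_1)^{-1}E_2.$$
By triangularity, the only inverse block entering $Z_1$ is $\bar H_{11}^{-1}$, and the only one entering $Z_2$ is $\bar H_{22}^{-1}$. Hence $\|Z_j\|_2\le\delta_T\sqrt{BK_*}$. Now
$$\widehat H_{\rm avg}^{-1}\widehat H_{\rm app}=(I+Z_2)^{-1}\,\big(\bar H^{-1}\widetilde H\big)\,\big\{\widetilde H^{-1}(I+Z_1)^{-1}\widehat H_{\rm app}\big\},$$
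and both outer factors are within $C\delta_T\sqrt{K_*}$ of $I$. So $\widehat i=\|\widehat H_{\rm avg}^{-1}\widehat H_{\rm app}\|_2^2$ is within a factor of two of $i_{r,q}$ once $\delta_T\sqrt{K_*}$ is below a small constant. Therefore
$$N_d(\kappa)\le Cd^4K_*\log(dK_*).\tag{18}$$

*Step 5: conclusion.* If $d\le d_\kappa$, then $K_*\le K_d(e^{\pi^2/\log d})\le C\log^2d$. This follows from Proposition 3.2(b) for large $d$, and from Lemma 2.1 for the finitely many other values. So (18) proves (a).

In (b), $d\ge d_\kappa$ eventually, so $\log(1/\ell)\le\log\log d=o(d/d_\kappa)$. Proposition 3.2(b) gives $\log K_*=(4+o(1))d/d_\kappa$, and (18) gives the upper bound.

For the lower bound, use Path II in Step 1. Replacing $\eta$ by $\eta_1$ multiplies $d_\kappa$ by $e^{O(\eta)}=1+o(1)$. Moreover, $\Gamma^2$ is at least $e^{-2\eta}$ times the index of $G$. By (5) and (9),
$$\log\Gamma^2\ge(8-o(1))\,n/d_\kappa=(4-o(1))\,d/d_\kappa.$$
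In particular $\Gamma\ge6\eta^{-3}$ eventually, and (14) completes (b).

For (c), use Path I in Step 1. By (5), $\Gamma$ grows exponentially in $d$ for fixed $\kappa$, so (14) gives the lower bound. The upper bound follows from (18) and Lemma 2.1. ∎
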